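\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\depth}{depth}
\title{Majority Opinion Diffusion from Random Seeds:\\ Tight Bounds in the Maximum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider an $n$-node graph of maximum degree at most $\Delta$. Each node is a seed with probability $\alpha$, and each seed is white with probability $1/2+\epsilon$ and black otherwise, where $0<\alpha,\epsilon<1/2$. In every round, each uncolored node with a colored neighbor adopts the majority color among its colored neighbors, with ties broken by a fair coin. Zehmakan proved that white keeps the majority with probability at least $1-\mu$ if $\Delta\le Cn/((\log n)^{C'}\log(4/\mu))$, and left open whether the poly-logarithmic factor is needed.

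We remove this factor and find the dependence on the other parameters. After any given number of rounds, white fails to have a majority with probability at most
\[
2\exp\left(-c_\alpha\,\frac{\epsilon^2 n}{\Delta\min\{\sqrt\Delta,1/\epsilon\}}\right),
\qquad c_\alpha=\alpha^{(1/2+o(1))\log_2(1/\alpha)}\quad(\alpha\to0).
\]
For fixed $\alpha$, $\epsilon\le1/4$ and at least two rounds, the exponent is optimal up to a constant factor whenever it exceeds a suitable constant. The quasi-polynomial decay of $c_\alpha$ is also necessary, including the coefficient $1/2$.

When an attacker chooses the $\alpha n$ seeds but not their colors, we show that $\Delta\le(\alpha\epsilon^2n/\log(1/\mu))^{1/t}$ suffices for $t$ rounds. This confirms Zehmakan's conjecture that his exponent $1/2t$ can be replaced by $1/t$.
\end{abstract}

\section{Introduction}
Most people judge a new product by what their acquaintances think of it. Suppose that only a few early adopters try the product, and that each of them is a little more likely to judge it correctly than not. Their verdicts then spread through a social network. Does the population end up with the correct majority?

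On a star it may not, since one mistaken early adopter can persuade almost everybody. It is natural to expect that a bound on the maximum degree rules this out. The difficulty is that opinions travel over many rounds, so a node can influence far more people than it has neighbors. We determine how much protection a degree bound gives in the model studied by Zehmakan~\cite{Z}.

\subsection{Our Contribution}
\paragraph{The model.} Some nodes of an $n$-node graph $G$, the \emph{seeds}, start out white or black. In each round, every uncolored node with a colored neighbor takes the majority color among its colored neighbors and keeps it forever. Ties are broken by independent fair coins. Let $\alpha,\epsilon\in(0,1/2)$. We consider two attackers from~\cite{Z}.
\begin{itemize}
\item An \emph{$(\alpha,\epsilon)$-moderate attacker} picks any set of $\alpha n$ seeds.
\item For an \emph{$(\alpha,\epsilon)$-weak attacker}, each node is a seed independently with probability (w.p.) $\alpha$.
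\end{itemize}
In both cases the seeds are then colored independently, white w.p.\ $1/2+\epsilon$ and black otherwise. As in the proofs of~\cite{Z}, the attacker \emph{wins in $t$ rounds} if after round $t$ there are at least as many black nodes as white nodes. Throughout, $\Delta\ge1$ is an integer upper bound on the maximum degree, and
\[
\Gamma:=\min\{\sqrt\Delta,\,1/\epsilon\}.
\]

\paragraph{Moderate attacker.} Theorem~3.2 of~\cite{Z} bounds the winning probability by $\mu$ when $\Delta\le(Cn/\log(1/\mu))^{1/2t}$. That paper conjectures that the right exponent is $1/t$, and proves the case $t=1$ with $\log^2(1/\mu)$ in place of $\log(1/\mu)$. Theorem~\ref{moderate} proves the conjecture. Its bound on the winning probability also has the optimal leading constant in the exponent, in the limit described in Proposition~\ref{moderate-tight}.

\paragraph{Weak attacker.} Our main result improves the maximum degree bound in Theorem~4.1 of~\cite{Z}. That bound is
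\[
\Delta\le \frac{Cn}{(\log n)^{C'}\log(4/\mu)},
\]
where $C$ and $C'$ depend on $\alpha$ and $\epsilon$, and $\mu\ge1/\sqrt n$. Appendix~E of~\cite{Z} suggests that new techniques may be needed to remove the poly-logarithmic factor. Theorem~\ref{weak} shows that, for every $\mu\in(0,1)$, it is enough that
\[
\Delta\le \frac{c_\alpha\,\epsilon^3\,n}{\log(2/\mu)},\qquad\text{where}\quad c_\alpha:=10^{-9}\,\alpha^{10+\frac12\log_2(1/\alpha)}.
\]
In particular, for fixed $\alpha$ and $\epsilon$, the attacker fails with probability tending to one whenever $\Delta=o(n)$.

More precisely, fix $\alpha$ and let $\epsilon\le1/4$ and $t\ge2$. We show that the largest winning probability over all graphs is $\exp(-\Theta(\epsilon^2n/(\Delta\Gamma)))$, provided that $\epsilon^2n/(\Delta\Gamma)$ exceeds a constant depending on $\alpha$. So there are two regimes. The exponent has order $\epsilon^2n/\Delta^{3/2}$ for $\Delta\le\epsilon^{-2}$, and order $\epsilon^3n/\Delta$ for $\Delta\ge\epsilon^{-2}$. We also show that the coefficient $1/2$ in $c_\alpha$ cannot be lowered as $\alpha\to0$.

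\subsection{Related Work}
The closest work is~\cite{Z}, and we know of no later improvement of the two bounds above. That paper also treats a strong attacker, who chooses the colors as well, and graphs in which half of the nodes have large degree. We do not address those results.

Earlier, Alon, Feldman, Lev and Tennenholtz~\cite{AFLT} introduced essentially the same attackers, in a one-round model and in an iterative one. Their ``weak adversary'' is the moderate attacker here, and they showed that $\Delta=o(n)$ defeats it in their one-round model. Panagiotou and Reisser~\cite{PR} disproved a conjecture of~\cite{AFLT} on the effect of iteration for the strong attacker. For the related process in which nodes keep revising their opinions, see Mossel, Neeman and Tamuz~\cite{MNT}.

Several of our tools come from elsewhere. From~\cite{Z} we take the ideas of paying for errors with the white surplus among the seeds, discarding nodes far from all seeds, and separating low-degree from high-degree nodes. We use Finner's inequality~\cite{F} and the related read-$k$ tail bound of Gavinsky, Lovett, Saks and Srinivasan~\cite{GLSS}. The latter is enough to obtain the exponent $1/t$ for the moderate attacker, with an unspecified constant. Lemma~\ref{ruin} adapts the exponential supermartingale of classical ruin theory~\cite{AA}. Lemma~\ref{tree} is proved by the entropy method of counting~\cite{R}. It plays the role that Stone's bound on reverse nearest neighbors~\cite{S} plays in Euclidean space.

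\subsection{Preliminaries}
\paragraph{Graph definitions.} We write $d(u,v)$ for the distance, $N(v)$ for the set of neighbors of $v$, and $\hat N_r(v)$ for the ball of radius $r$ around $v$. For a node set $A$, the set $\hat N_1(A)$ consists of $A$ and its neighbors.

\paragraph{Model definitions.} Let $R_0$ be the seed set. The set $R_i$ of nodes at distance $i$ from $R_0$ is colored in round $i$. We encode white as $1$ and black as $-1$. The \emph{state} $\xi_u$ is the color of $u$ if $u$ is a seed, and $0$ otherwise. For the given number $t$ of rounds, let $f_v$ be the color of $v$ after round $t$, with $f_v=0$ if $v$ is uncolored. The attacker wins if and only if $F:=\sum_vf_v\le0$.

To break ties, give each node $x$ an independent variable $U_x$, uniform on $(-1,1)$. A node $x\in R_i$, $i\ge1$, adopts the sign of $U_x$ plus the sum of the colors in $N(x)\cap R_{i-1}$. Induction on $i$ gives two facts.
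\begin{itemize}
\item[(a)] The color of $v$ depends only on the nodes on shortest paths from $v$ to $R_0$.
\item[(b)] Given $R_0$, the variable $f_v$ is nondecreasing in the seed colors. It changes sign when all seed colors and all $U_x$ are negated. So its conditional mean is $0$ for unbiased seeds, and $\E[f_v\mid R_0]\ge0$ in our model.
\end{itemize}

\paragraph{Some inequalities.} Besides standard inequalities, we use the following two results.

\begin{theorem}[Finner~\cite{F}]\label{finner}
Let $X_1,\dots,X_m$ be independent. Let each $g_i\ge0$ be a function of $(X_j)_{j\in A_i}$, and let $\omega_i>0$ satisfy $\sum_{i:j\in A_i}\omega_i\le1$ for every $j$. Then $\E\prod_ig_i^{\omega_i}\le\prod_i(\E g_i)^{\omega_i}$.
\end{theorem}

Suppose that $Y$ is a sum of at most $n$ functions with values in $[-1,1]$, and that each $X_j$ is read by at most $k$ of them. Theorem~\ref{finner} with weights $1/k$ and Hoeffding's lemma give $\E e^{-\lambda(Y-\E Y)}\le e^{\lambda^2kn/2}$. This yields the read-$k$ bound (cf.~\cite{GLSS})
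\begin{equation}\label{readk}
\Pr[Y\le\E Y-a]\le\exp\left(-\frac{a^2}{2kn}\right)\qquad(a\ge0).
\end{equation}

\begin{theorem}[Local limit theorem; see~\cite{P}]\label{llt}
There is an absolute constant $C$ with the following property. If $X$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$, then for every integer $j$,
\[
\left|\sigma\Pr[X=j]-(2\pi)^{-1/2}e^{-(j-\E X)^2/(2\sigma^2)}\right|\le C/\sigma .
\]
\end{theorem}

\paragraph{Assumptions.} Logarithms are natural unless a base is shown. The parameters $\alpha$, $\epsilon$ and $t$ may depend on $n$ unless we call them fixed. We ignore events of probability zero, and we put
\[
p:=\tfrac12+\epsilon,\qquad q:=\tfrac12-\epsilon,\qquad \theta:=\log(p/q)\ge4\epsilon,\qquad \phi(y):=pe^{-y}+qe^{y}.
\]

\section{Moderate Attacker}
We begin with a lemma that is used for both attackers.

\begin{lemma}\label{ruin}
Let $g:\{-1,1\}^m\to\mathbb R$ be odd. Suppose that changing one coordinate from $-1$ to $1$ always increases $g$ by an amount in $[2c_0,2c_1]$, where $0\le c_0\le c_1$ and $c_1>0$. Let $\zeta_1,\dots,\zeta_m$ be independent signs, each equal to $1$ w.p.\ $p$, and let $\lambda=\theta/(c_0+c_1)$. Then for $a\ge0$,
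\[
\Pr[g(\zeta)\le-a]\le e^{-\lambda a}\,\phi(\lambda c_0)^m .
\]
For $c_0=0$, the right-hand side equals $e^{-\theta a/c_1}$.
\end{lemma}
\begin{proof}
Let $G_i$ be the average of $g(\zeta_1,\dots,\zeta_i,\cdot)$ over \emph{uniform} values of the remaining coordinates. Then $G_0=0$ and $G_m=g(\zeta)$. Moreover $G_i-G_{i-1}=\gamma_i\zeta_i$, where $\gamma_i\in[c_0,c_1]$ is determined by $\zeta_1,\dots,\zeta_{i-1}$.

The function $\phi$ is convex and satisfies $\phi(\theta-y)=\phi(y)$. Since $\lambda c_1=\theta-\lambda c_0$, we get
\[
\E[e^{-\lambda\gamma_i\zeta_i}\mid\zeta_1,\dots,\zeta_{i-1}]=\phi(\lambda\gamma_i)\le\phi(\lambda c_0).
\]
Hence $\E e^{-\lambda g(\zeta)}\le\phi(\lambda c_0)^m$, and Markov's inequality finishes the proof.
\end{proof}

A ball of radius $t\ge1$ has at most $M:=1+\Delta\sum_{i=0}^{t-1}(\Delta-1)^i$ nodes, and $M+1\le3\Delta^t$. Define
\[
\rho:=\phi\Big(\frac{\theta}{M+1}\Big)=p^{\frac M{M+1}}q^{\frac1{M+1}}+p^{\frac1{M+1}}q^{\frac M{M+1}}.
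\]

\begin{theorem}\label{moderate}
On any $n$-node graph of maximum degree at most $\Delta$, an $(\alpha,\epsilon)$-moderate attacker wins in $t\ge1$ rounds w.p.\ at most
\[
\rho^{\alpha n}\le\exp\left(-\frac{4\alpha\epsilon^2n}{M+1}\right)\le\exp\left(-\frac{\alpha\epsilon^2n}{\Delta^t}\right).
\]
In particular, it fails w.p.\ at least $1-\mu$ if $\Delta\le(\alpha\epsilon^2n/\log(1/\mu))^{1/t}$.
\end{theorem}
\begin{proof}
We implement the ties differently in this proof. Each node of $R_i$ with an even number of neighbors in $R_{i-1}$ ignores one of them, chosen uniformly and independently. This does not change a strict majority, and it breaks a tie fairly.

Given these choices, $F$ is an odd function of the seed colors. Turning one seed from black to white changes that seed, affects only its ball of radius $t$, and turns no node black. So Lemma~\ref{ruin} applies with $c_0=1$, $c_1=M$ and $a=0$, and it gives the bound $\rho^{\alpha n}$.

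Finally, $\log\phi$ is convex, $\phi(0)=1$, and $\phi(\theta/2)=\sqrt{1-4\epsilon^2}\le e^{-2\epsilon^2}$. Thus $\log\rho\le-4\epsilon^2/(M+1)$.
\end{proof}

\paragraph{Tightness.} The exponent $1/t$ is best possible by Proposition~3.3 of~\cite{Z}. In fact the base $\rho$ is optimal too. The proof is in Appendix~\ref{app-moderate}.

\begin{proposition}\label{moderate-tight}
Fix $\epsilon$, and let $\alpha n=(M+1)m$ for an integer $m\to\infty$. There are $n$-node graphs of maximum degree $\Delta$ on which an $(\alpha,\epsilon)$-moderate attacker wins in $t$ rounds w.p.\ $\rho^{(1+o(1))\alpha n}$.
\end{proposition}

\section{Weak Attacker}
\begin{theorem}\label{weak}
Let $\alpha,\epsilon\in(0,1/2)$ and $c_\alpha=10^{-9}\alpha^{10+\frac12\log_2(1/\alpha)}$. For any $n$-node graph of maximum degree at most $\Delta$ and any $t\in\mathbb N$, an $(\alpha,\epsilon)$-weak attacker wins in $t$ rounds w.p.\ at most
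\[
2\exp\left(-c_\alpha\frac{\epsilon^2n}{\Delta\Gamma}\right).
\]
In particular, it fails w.p.\ at least $1-\mu$ if $\Delta\le c_\alpha\epsilon^3n/\log(2/\mu)$.
\end{theorem}

\paragraph{Proof sketch.} The full proof is in Appendix~\ref{app-weak}. The color of $v$ is decided by the largest seedless ball around $v$ and by the seeds adjacent to that ball. This ball is usually small. We show that a node $x$ is contained in a ball of size at most $j$ around $v$ for only $O_j(\Delta)$ centers $v$. Consequently a low-degree node affects only $O(\Delta)$ others, and~\eqref{readk} controls the contribution of such nodes.

A high-degree seed can affect about $\Delta^2$ nodes, through $\Delta$ neighbors that each reach $\Delta$ nodes. However, a neighbor that reaches many nodes must have many low-degree neighbors of its own. These make it unlikely to be near a tie. To quantify this, we trade the white bias of the low-degree seeds for symmetric noise, which can only help the attacker. After averaging over the low-degree nodes, a high-degree seed has influence $O_\alpha(\Delta\Gamma)$, and Lemma~\ref{ruin} applies.

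\paragraph{Tightness.} The next two propositions are proved in Appendix~\ref{app-tight}. The first concerns $n$, $\Delta$ and $\epsilon$. Its main example has hubs that share about $\Gamma^2$ neighbors, so that a small shift in the colors of these neighbors is amplified by a factor of order $\Gamma$.

\begin{proposition}\label{tight1}
For each $\alpha\in(0,1/2)$ there is $C_\alpha$ with the following property. Let $\epsilon\le1/4$ and $\nu:=\epsilon^2n/(\Delta\Gamma)\ge C_\alpha$. Then there is an $n$-node graph of maximum degree at most $\Delta$ on which, for every $t\ge2$, an $(\alpha,\epsilon)$-weak attacker wins in $t$ rounds w.p.\ at least $e^{-C_\alpha\nu}$.
\end{proposition}

The second shows that $c_\alpha$ cannot be replaced by $\alpha^{(1/2-\delta)\log_2(1/\alpha)}$ for any fixed $\delta>0$.

\begin{proposition}\label{tight2}
Fix $\epsilon$. For small $\alpha$ there is a number $c'_\alpha$, with $c'_\alpha=\alpha^{(1/2-o(1))\log_2(1/\alpha)}$ as $\alpha\to0$, such that the following holds. For every $\Delta\ge1/\alpha$ and every sufficiently large $n$, there is an $n$-node forest of maximum degree at most $\Delta$ on which, for every $t\ge1/\alpha$, an $(\alpha,\epsilon)$-weak attacker wins in $t$ rounds w.p.\ at least $\exp(-c'_\alpha n/\Delta)$.
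\end{proposition}

\section{Conclusion}
For fixed $\alpha$ and $\epsilon$, every graph of sublinear maximum degree is resilient to a weak attacker. The guarantee deteriorates quasi-polynomially as seeds become rare, and this is unavoidable.

Two questions remain. First, we know the leading constant in the exponent for a moderate attacker, but not for a weak one. Second, our examples with many components show what a degree bound alone can guarantee. It would be interesting to find natural structural assumptions under which $c_\alpha$ becomes polynomial in $\alpha$.

\begin{thebibliography}{99}
\bibitem{AFLT} N. Alon, M. Feldman, O. Lev and M. Tennenholtz. How robust is the wisdom of the crowds? In \emph{Proc.\ IJCAI} (2015), 2055--2061.
\bibitem{AA} S. Asmussen and H. Albrecher. \emph{Ruin Probabilities}, 2nd ed. World Scientific, 2010.
\bibitem{F} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann.\ Probab.} 20 (1992), 1893--1901.
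\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47 (2015), 99--108.
\bibitem{MNT} E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Auton.\ Agents Multi-Agent Syst.} 28 (2014), 408--429.
\bibitem{PR} K. Panagiotou and S. Reisser. The effect of iterativity on adversarial opinion forming. arXiv:2111.15445 (2021).
\bibitem{P} J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J.\ Combin.\ Theory Ser.\ A} 77 (1997), 279--303.
\bibitem{R} J. Radhakrishnan. Entropy and counting. In \emph{IIT Kharagpur Golden Jubilee Volume}, 2003.
\bibitem{S} C. J. Stone. Consistent nonparametric regression. \emph{Ann.\ Statist.} 5 (1977), 595--620.
\bibitem{Z} A. N. Zehmakan. Majority opinion diffusion in social networks: an adversarial approach. arXiv:2012.03143 (2020).
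\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{moderate-tight}}\label{app-moderate}
Take $m$ rooted trees with $M$ nodes each, in which all nodes at distance less than $t$ from the root have degree $\Delta$. Let all other nodes be isolated. The attacker picks the $m$ roots and $Mm$ isolated nodes. This is possible because $2Mm<2\alpha n<n$. Then $F$ is the sum of the colors of the isolated seeds plus $M$ times the sum of the colors of the roots.

Let $\lambda=\theta/(M+1)$. Since $\phi(\lambda)=\phi(M\lambda)=\rho$, the density $e^{-\lambda F}/\rho^{\alpha n}$ defines a product probability measure $Q$. Under $Q$, an isolated seed is white w.p.\ $p'=pe^{-\lambda}/\rho\in[1/2,p]$, and a root is white w.p.\ $1-p'$. So $F$ has mean $0$ under $Q$, and its variance $\sigma^2$ lies in $[4pqM^2m,\,2M^2m]$.

Each summand is at most $M=o(\sigma)$ in absolute value. By the Lindeberg central limit theorem, $Q[-\sigma\le F\le0]\ge1/4$ for large $m$. Therefore
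\[
\Pr[F\le0]=\rho^{\alpha n}\,\E_Q\big[e^{\lambda F}\one[F\le0]\big]\ge\tfrac14\,\rho^{\alpha n}e^{-\theta\sqrt{2m}}.
\]
Theorem~\ref{moderate} gives $\Pr[F\le0]\le\rho^{\alpha n}\le e^{-4\epsilon^2m}$, and the claim follows. \qed

\section{Proof of Theorem~\ref{weak}}\label{app-weak}
Lemmas~\ref{tree}--\ref{local} describe which nodes can influence which. Lemmas~\ref{far}--\ref{near} then bound three parts of $F$.

In a rooted tree, let the root have depth $1$. Let $Z(v)$ be the set of nodes whose distance from $v$ in the tree is at most $\depth(v)$. Equivalently, $w\in Z(v)$ if $\depth(w)$ is at most twice the depth of the last common ancestor of $v$ and $w$.

\begin{lemma}\label{tree}
For $0<\beta\le1$ and every finite rooted tree,
\[
\sum_ve^{-\beta|Z(v)|}\le K(\beta):=40\,\beta^{-4}\,2^{(\log_2\beta)^2/2}.
\]
\end{lemma}
\begin{proof}
Fix a depth $r$ that occurs in the tree, and let $W_r$ be the sum over the nodes of depth $r$. Choose a random node $v$ of depth $r$ with probability $e^{-\beta|Z(v)|}/W_r$. Put $z=\E|Z(v)|$. Since $Z(v)$ contains all ancestors of $v$, we have $z\ge r$.

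For $1\le k\le r$, let $v_k$ be the ancestor of $v$ at depth $k$, and let $\eta(k)$ be the entropy of $v_k$. Then $\eta(1)=0$ and $\eta(r)=\log W_r+\beta z$. Let $z_k$ be the expected number of nodes of depth $k$ in $Z(v)$. If $j\le k\le\min\{2j,r\}$, then all descendants of $v_j$ at depth $k$ lie in $Z(v)$. The difference $\eta(k)-\eta(j)$ is the conditional entropy of $v_k$ given $v_j$, so Jensen's inequality gives
\begin{equation}\label{double}
\eta(k)-\eta(j)\le\log z_k .
\end{equation}

Let $J=\lfloor\log_2r\rfloor$, $I_0=\{1\}$, and $I_i=\{2^{i-1}+1,\dots,2^i\}$ for $1\le i\le J$. Let $A_i$ be the average of $\eta$ on $I_i$, and let $y_i=\sum_{k\in I_i}z_k$. If $k$ is uniform on $I_i$, then $\lceil k/2\rceil$ is uniform on $I_{i-1}$. Using~\eqref{double}, concavity, and $\log(\beta y)\le\beta y/2$, we get
\[
A_i-A_{i-1}\le\log\frac{y_i}{2^{i-1}}\le\frac{\beta y_i}2+\log\frac1{\beta2^{i-1}} .
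\]
Write $L=\log_2(1/\beta)$ and sum over $i$. Since $JL-J(J-1)/2\le(L+\frac12)^2/2$, this gives
\[
A_J\le\frac{\beta z}{2}+\frac{(L+\frac12)^2}{2}\log2 .
\]
Every $k\in I_J$ satisfies $4k\ge r$. So two applications of~\eqref{double} give $\eta(r)\le A_J+2\log z$. Hence
\[
W_r\le2^{(L+\frac12)^2/2}\,z^2e^{-\beta z/2}\le2^{(L+\frac12)^2/2}\Big(\frac8{e\beta}\Big)^2e^{-\beta r/4}.
\]
Finally, sum over $r$, using $\sum_{r\ge1}e^{-\beta r/4}\le4/\beta$ and $2^{(L+\frac12)^2/2}=2^{1/8}\beta^{-1/2}2^{L^2/2}$.
\end{proof}

From now on, $\beta:=\alpha/4$ and $K:=K(\beta)$. For $j\ge1$ and a node $x$, define
\[
S_j(x):=\{v: d(v,x)<\infty,\ |\hat N_{d(v,x)}(v)|\le j\}.
\]
Also let $P_j(v):=\{x:v\in S_j(x)\}$ and $P_j^+(v):=\hat N_1(P_j(v))$. Thus $P_j(v)$ is the largest ball around $v$ with at most $j$ nodes.

\begin{lemma}\label{branches}
The set $S_j(x)\setminus\{x\}$ can be partitioned into rooted subtrees of $G$, called \emph{branches}, whose roots are the neighbors of $x$ in $S_j(x)$, with the following properties. Every node $v$ of a branch has degree less than $j$ and satisfies $Z(v)\subseteq\hat N_{d(v,x)}(v)$, where $Z(v)$ is taken in its branch. Each branch has at most $Ke^{\beta j}$ nodes. In particular, $|S_j(x)|\le2\Delta Ke^{\beta j}$.
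\end{lemma}
\begin{proof}
If $v'$ is on a shortest path from $v$ to $x$, then $\hat N_{d(v',x)}(v')\subseteq\hat N_{d(v,x)}(v)$. So a breadth-first search tree from $x$, restricted to $S_j(x)$, is still a tree. Deleting $x$ from it leaves the branches, in which $\depth(v)=d(v,x)$.

The ball $\hat N_{d(v,x)}(v)$ has at most $j$ nodes and contains both $\hat N_1(v)$ and $Z(v)$. This gives the degree bound and $|Z(v)|\le j$. The size bound follows from Lemma~\ref{tree}.
\end{proof}

Let $s_v:=|\{w:d(v,w)<d(v,R_0)\}|$ be the size of the largest seedless ball around $v$. Then $s_v=0$ exactly for the seeds.

\begin{lemma}\label{local}
Let $j\ge1$. Then $\Pr[s_v\ge j]\le e^{-\alpha j}$. If $s_v>j$, then $P_j^+(v)$ is seedless and has more than $j$ nodes. For $i\le j$, the variable $f_v\one[s_v=i]$ is determined by the states in $P_j^+(v)$ and the variables $U_x$ with $x\in P_j(v)$.
\end{lemma}
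\begin{proof}
Fix an ordering of the component of $v$ by distance from $v$. If $s_v\ge j$, then its first $j$ nodes exist and are not seeds. This proves the first claim.

For the other claims there are three cases, which the states in $P_j^+(v)$ distinguish. If $P_j^+(v)$ contains a seed, then $s_v\le j$. All seeds nearest to $v$ then lie in $P_j^+(v)$, and all nodes closer to $v$ lie in $P_j(v)$, so fact~(a) applies. If $P_j^+(v)$ is seedless and equals $P_j(v)$, then it is the whole component, so $s_v\le j$ and $f_v=0$. Otherwise $P_j^+(v)$ is a seedless ball with more than $j$ nodes, and $s_v>j$.
\end{proof}

We now fix the parameters. Put
\[
a:=\frac{\alpha\epsilon n}3,\qquad \Lambda:=\frac{\alpha^4\epsilon^2n}{2600\,K\Delta\Gamma},\qquad H:=\Big\lceil\frac1\alpha\log\frac{12}{\alpha\epsilon}\Big\rceil .
\]
Let $h:=H$ if $\Delta\ge1/\epsilon$, and $h:=\lceil\alpha^{-1}\log(2\Delta)\rceil$ otherwise. Then $1\le h\le H$, and
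\begin{equation}\label{param}
\frac{12}{\alpha\epsilon}\le e^{\alpha H}\le\frac{20}{\alpha\epsilon},\qquad e^{\alpha h}\le\frac{20\,\Gamma^2}\alpha .
\end{equation}
For the last inequality, note that $\Gamma^2\ge1/\epsilon$ in the first case and $\Gamma^2=\Delta$ in the second. Let $k_j:=2(j+1)\Delta Ke^{\beta j}$. Since $j+1\le e^{\beta j}/\beta$, we obtain from~\eqref{param} that
\begin{equation}\label{kj}
k_H\le36\,K\Delta\,\alpha^{-3/2}\epsilon^{-1/2},\qquad k_h\le36\,K\Delta\Gamma\,\alpha^{-3/2}.
\end{equation}
We split the non-seed nodes according to $s_v$:
\[
F_{\rm near}:=\sum_vf_v\one[1\le s_v\le h],\qquad F_{\rm mid}:=\sum_vf_v\one[h<s_v\le H],\qquad X:=|\{v:s_v>H\}|.
\]

\begin{lemma}\label{far}
$\Pr[X\ge a]\le e^{-\Lambda}$.
\end{lemma}
\begin{proof}
For each node $x$, fix a set $N'(x)$ of $\min\{\deg(x),H+1\}$ neighbors of smallest degree. Let
\[
A_v:=P_H(v)\cup\bigcup_{x\in P_H(v)}N'(x)\subseteq P_H^+(v).
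\]
Either $A_v=P_H^+(v)$ or $|A_v|>H$. By Lemma~\ref{local}, $X$ is therefore at most the number $X'$ of nodes $v$ for which $A_v$ is seedless and $|A_v|>H$.

We claim that each node $u$ lies in at most $k_H$ of the sets $A_v$. If $u\in A_v$, then $v\in S_H(u)$, or $v\in S_H(x)$ for a neighbor $x$ with $u\in N'(x)$. For $\deg(u)\le H$, the claim follows at once from Lemma~\ref{branches}. Now let $\deg(u)>H$ and $u\in N'(x)$. Then $x$ has at most $H$ neighbors of degree at most $H$. So $S_H(x)$ has at most $H$ branches, and $|S_H(x)|\le(H+1)Ke^{\beta H}$. The total number of nodes $v$ is at most $(H+3)\Delta Ke^{\beta H}\le k_H$.

Theorem~\ref{finner} with weights $1/k_H$ and~\eqref{param} give
\[
\E e^{X'/k_H}\le\big(1+(e-1)e^{-\alpha H}\big)^{n/k_H}\le e^{a/(2k_H)}.
\]
Thus $\Pr[X\ge a]\le e^{-a/(2k_H)}$, which is at most $e^{-\Lambda}$ by~\eqref{kj}.
\end{proof}

\begin{lemma}\label{mid}
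$\Pr[F_{\rm mid}\le-a]\le e^{-\Lambda}$.
\end{lemma}
\begin{proof}
If $\Delta\ge1/\epsilon$, then $F_{\rm mid}=0$. So assume $\Delta<1/\epsilon$. Then $\Gamma=\sqrt\Delta$ and $e^{\alpha h}\ge\Delta$.

For $h<j\le H$, let $Y_{v,j}=f_v\one[s_v=j]$. Fact~(b) gives $\E Y_{v,j}\ge0$, and Lemma~\ref{local} gives $\E Y_{v,j}^2\le e^{-\alpha j}$. The pair $(\xi_u,U_u)$ is read by $Y_{v,j}$ only if $v\in S_j(x)$ for some $x\in\hat N_1(u)$. For each $j$ there are at most $4\Delta^2Ke^{\beta j}$ such nodes $v$. Since $\sum_{j\ge1}\beta e^{-\beta j}\le1$, we may give $Y_{v,j}$ the weight
\[
\omega_j:=\frac{\beta e^{-2\beta j}}{4\Delta^2K}=\frac{\alpha e^{-\alpha j/2}}{16\Delta^2K}
\]
in Theorem~\ref{finner}.

Let $\lambda=\alpha^3\epsilon/(192K\Delta^{3/2})$. By~\eqref{param} and $\Delta<1/\epsilon$, we have $\lambda/\omega_j\le\alpha^2\epsilon\sqrt\Delta\,e^{\alpha H/2}/12\le1$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ now gives $\E e^{-\lambda Y_{v,j}/\omega_j}\le\exp(\lambda^2e^{-\alpha j}/\omega_j^2)$. Therefore
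\[
\log\E e^{-\lambda F_{\rm mid}}\le n\lambda^2\sum_{j>h}\frac{e^{-\alpha j}}{\omega_j}\le n\lambda^2\,\frac{32K\Delta^2e^{-\alpha h/2}}{\alpha^2}\le\frac{\lambda a}2 .
\]
Markov's inequality bounds the probability by $e^{-\lambda a/2}\le e^{-\Lambda}$.
\end{proof}

\begin{lemma}\label{near}
$\Pr[F_{\rm near}\le-a]\le2e^{-\Lambda}$.
\end{lemma}
\begin{proof}
Call a node \emph{low} if its degree is at most $h$, and \emph{high} otherwise. Condition throughout on which high nodes are seeds, and let $\zeta$ be the vector of their colors. We generate the state of each low node from an independent \emph{type}. The node is a non-seed w.p.\ $1-\alpha$, a \emph{loyal} seed w.p.\ $2\alpha\epsilon$, and a \emph{fair} seed w.p.\ $\alpha(1-2\epsilon)$. A loyal seed is white, and a fair seed gets a uniform color. This produces the correct distribution of states.

\smallskip\noindent\emph{A symmetric process.} Let $Y_x$ be the number of loyal neighbors of $x$, and define
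\[
V_x:=\sum_{u\in N(x),\ u\text{ not loyal}}\xi_u+(1+Y_x)U_x .
\]
In the modified process, each $x\in R_1$ adopts the color $\sgn V_x$, and later rounds follow the original rule. Since $Y_xU_x\le Y_x$, we have $V_x\le\sum_{u\in N(x)}\xi_u+U_x$. By monotonicity, the modified colors satisfy $f'_v\le f_v$. Hence
\[
F':=\sum_vf'_v\one[1\le s_v\le h]\le F_{\rm near}.
\]
The function $g(\zeta):=\E[F'\mid\zeta]$ is nondecreasing. It is also odd, because negating $\zeta$, the colors of the fair seeds and all $U_x$ negates $F'$.

\smallskip\noindent\emph{The low nodes.} Fix $\zeta$. As in Lemma~\ref{local}, the term of $F'$ belonging to $v$ reads only the types and colors of the low nodes in $P_h^+(v)$, and the variables $U_x$ with $x\in P_h(v)$. By Lemma~\ref{branches}, each of these independent inputs is read by at most $(h+1)\max_x|S_h(x)|\le k_h$ terms. So~\eqref{readk} and~\eqref{kj} give
\begin{equation}\label{lowpart}
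\Pr[F'\le g(\zeta)-a/2]\le\exp\left(-\frac{a^2}{8k_hn}\right)\le e^{-\Lambda}.
\end{equation}

\smallskip\noindent\emph{The influence of a high seed.} Fix a high seed $u$ and the other coordinates of $\zeta$. Change $u$ from black to white, keeping all other randomness. A node $x\in R_1$ changes its color only if $x\in N(u)$ and the event
\[
E_x:=\{|V_x-\xi_u|<1\}
\]
occurs. Suppose that the term of $v$ in $F'$ changes. By fact~(a), some such $x$ with $d(v,x)=d(v,R_0)-1$ changes too. The ball $\hat N_{d(v,x)}(v)$ is then seedless and has $s_v\le h$ nodes. So either $v=x$, or $v$ lies in a branch of $S_h(x)$ and $Z(v)$ is seedless. Consequently, the increase of $g$ is at most
\begin{equation}\label{influence}
2\sum_{x\in N(u)}\Big(1+\sum_{v\in S_h(x)\setminus\{x\}}\Pr[E_x\text{ and }Z(v)\cap R_0=\emptyset]\Big).
\end{equation}

Fix $x$ and $v$ in this sum, and let $\ell\le\Delta$ be the number of branches of $S_h(x)$. All nodes of all branches are low, so $Z(v)$ is seedless w.p.\ at most $e^{-\beta|Z(v)|}$. The roots of the $\ell-1$ branches not containing $v$ are neighbors of $x$ outside $Z(v)$. Let $Y$ and $Y'$ count the loyal and the fair seeds among them. These counts are independent of the types in $Z(v)$, with $Y\sim{\rm Bin}(\ell-1,2\alpha\epsilon)$ and $Y+Y'\sim{\rm Bin}(\ell-1,\alpha)$.

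Given all types, we have two bounds on the probability of $E_x$. It is at most $1/(1+Y)$, because $(1+Y_x)U_x$ is uniform on an interval of length at least $2(1+Y)$. It is also at most $1/\sqrt{1+Y'}$. Indeed, an open interval of length $2$ contains at most one possible value of a sum of $Y'$ uniform signs, and each value has probability at most $1/\sqrt{1+Y'}$. The smaller of the two bounds is at most $\sqrt{2/(1+Y+Y')}$.

For $B\sim{\rm Bin}(\ell-1,r)$ we have $\E[1/(1+B)]\le1/(r\ell)$. With Jensen's inequality, this yields
\[
\Pr[E_x\mid Z(v)\cap R_0=\emptyset]\le\min\Big\{\frac1{2\alpha\epsilon\ell},\sqrt{\frac2{\alpha\ell}}\Big\}\le\frac\Gamma{\alpha\ell}.
\]
Applying Lemma~\ref{tree} to each of the $\ell$ branches bounds the inner sum in~\eqref{influence} by $K\Gamma/\alpha$. So $g$ satisfies the hypotheses of Lemma~\ref{ruin} with $c_0=0$ and $c_1=2K\Delta\Gamma/\alpha$. Since $\theta\ge4\epsilon$,
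\[
\Pr[g(\zeta)\le-a/2]\le\exp\left(-\frac{\alpha\epsilon a}{K\Delta\Gamma}\right)\le e^{-\Lambda}.
\]
Together with~\eqref{lowpart}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
The sum $F_0:=\sum_u\xi_u$ of the seed colors has mean $2\alpha\epsilon n=6a$. By Hoeffding's inequality, $\Pr[F_0\le3a]\le e^{-\alpha^2\epsilon^2n/2}\le e^{-\Lambda}$. We have
\[
F\ge F_0+F_{\rm near}+F_{\rm mid}-X,
\]
so Lemmas~\ref{far}--\ref{near} give
\[
\Pr[F\le0]\le\min\{1,5e^{-\Lambda}\}\le(5e^{-\Lambda})^{1/3}\le2e^{-\Lambda/3}.
\]
Finally, $K=40960\,\alpha^{-6-\frac12\log_2(1/\alpha)}$, and so $\Lambda/3\ge c_\alpha\epsilon^2n/(\Delta\Gamma)$. The last statement of the theorem follows from $\Gamma\le1/\epsilon$.
\end{proof}

\section{Tightness of Theorem~\ref{weak}}\label{app-tight}
\begin{proof}[Proof of Proposition~\ref{tight1}]
Let $Q$ be obtained from the true distribution by lowering the white probability of $b$ specified nodes, when they are seeds, from $p$ to $p-\eta$. The density of $Q$ has second moment $(1+\alpha\eta^2/(pq))^b\le e^{3\eta^2b}$, where we used $\epsilon\le1/4$. By the Cauchy--Schwarz inequality,
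\begin{equation}\label{change}
\Pr[F\le0]\ge Q[F\le0]^2\,e^{-3\eta^2b}.
\end{equation}

Let $\Gamma_0$ be a sufficiently large constant depending on $\alpha$. First suppose $\Gamma<\Gamma_0$, so that $\Delta<\Gamma_0^2$ or $\epsilon>1/\Gamma_0$.
\begin{itemize}
\item If $\Delta<\Gamma_0^2$, take the graph without edges. Then~\eqref{change} with $\eta=\epsilon$ and $b=n$ gives $\Pr[F\le0]\ge\frac14e^{-3\epsilon^2n}$.
\item If $\epsilon>1/\Gamma_0$, use a forest of $m=\lceil n/(\Delta+1)\rceil$ stars, as in~\cite{Z}. All centers are black seeds w.p.\ at least $(\alpha/4)^m$. Given this, all nodes get colored, and the expected number of white nodes is at most $\alpha pn\le3n/8$. By Markov's inequality, $\Pr[F\le0]\ge\frac14(\alpha/4)^m$.
\end{itemize}
In both cases the bound is $e^{-O_\alpha(\nu)}$.

\smallskip\noindent\emph{The gadget.} Now let $\Gamma\ge\Gamma_0$, so that $\epsilon\le1/\Gamma_0$ is small. Put $D=\lfloor(\Gamma^2-1)/2\rfloor\ge\Gamma^2/3$. A gadget has $D$ \emph{controllers} and $\Delta$ \emph{hubs}. Each hub is adjacent to all controllers and to $D+1$ leaves of its own. The gadget has maximum degree $\Delta$ and at most $\Delta\Gamma^2$ nodes. Under $Q$, a controller that is a seed is white w.p.\ $1/2-2\epsilon$, and the other nodes are unchanged.

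Every node $v$ of the gadget satisfies
\begin{equation}\label{crude}
\E_Q[f_v\mid R_0]\le3\epsilon\Gamma^2 .
\end{equation}
This is trivial if $\Gamma=1/\epsilon$, so suppose $\Gamma=\sqrt\Delta$. By fact~(b), we may raise all white probabilities to $p$. There are at most $\Gamma^4$ seeds in the gadget. By Pinsker's inequality, their colors are within total variation distance $\sqrt2\,\epsilon\Gamma^2$ of unbiased colors, under which the mean is $0$. This proves~\eqref{crude}.

Consider a leaf $v$ with hub $x$. Let $S$ be the sum of the states of the other $2D$ neighbors of $x$. If $v$ or $x$ is a seed, then $f_v$ has mean $2\epsilon$. If neither is a seed and $x$ has a seed neighbor, then $f_v=\sgn(S+U_x)$. Using~\eqref{crude} in the remaining case, and setting $\sgn0=0$, we get
\begin{equation}\label{leaf}
\E_Qf_v\le2\epsilon+(1-\alpha)^2\,\E_Q\sgn S+3\epsilon\Gamma^2e^{-2\alpha D}.
\end{equation}

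To estimate $\E_Q\sgn S$, let the white probability $r$ of the controllers vary in $[1/2-2\epsilon,1/2-\epsilon]$. At $r=1/2-\epsilon$, the sum $S$ is symmetric, so $\E\sgn S=0$. Let $S'$ be $S$ with one controller omitted. Then
\[
\frac{d}{dr}\E\sgn S=\alpha D\,\E[\sgn(S'+1)-\sgn(S'-1)]\ge2\alpha D\Pr[S'=0].
\]
For a node with white probability $r'$, the variable $\xi_u+1$ has generating polynomial $\alpha(1-r')+(1-\alpha)y+\alpha r'y^2$. Its roots are real because $\alpha<1/2$. So $\xi_u+1$ is distributed as a sum of two independent Bernoulli variables, and Theorem~\ref{llt} applies to $S'+2D-1$.

The variance of $S'$ lies in $[\alpha D/2,2\alpha D]$, and $|\E S'|\le8\alpha\epsilon D\le8\alpha\sqrt D$. Hence $\Pr[S'=0]=\Omega(1/\sqrt{\alpha D})$ when $\Gamma_0$ is large. Integrating over $r$ gives $\E_Q\sgn S\le-\Omega_\alpha(\epsilon\Gamma)$. By~\eqref{leaf}, also $\E_Qf_v\le-\Omega_\alpha(\epsilon\Gamma)$ when $\Gamma_0$ is large.

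The gadget has at least $\Delta\Gamma^2/3$ leaves and at most $2\Delta$ other nodes, to which we apply~\eqref{crude}. So there is $c=c(\alpha)\in(0,1]$ such that, for all sufficiently large $\Gamma_0$, the colors in a gadget have expected sum at most $-c\epsilon\Delta\Gamma^3$ under $Q$.

\smallskip\noindent\emph{The graph.} Take $m=\lceil4n/(c\Delta\Gamma^3)\rceil$ gadgets. Since $n/(\Delta\Gamma^3)=\nu/(\epsilon\Gamma)^2\ge1$, we have $m\le5n/(c\Delta\Gamma^3)$. The gadgets thus use at most $5n/(c\Gamma)\le n$ nodes. Let the remaining nodes be isolated. Then
\[
\E_QF\le-4\epsilon n+2\alpha\epsilon n\le-3\epsilon n,\qquad {\rm Var}_QF\le m\Delta^2\Gamma^4+n\le6n\Delta\Gamma/c .
\]
Chebyshev's inequality gives $Q[F>0]\le1/(c\nu)\le1/2$ when $C_\alpha\ge2/c$. Finally,~\eqref{change} with $\eta=3\epsilon$ and $b=mD$ gives $\Pr[F\le0]\ge\frac14e^{-70\nu/c}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{tight2}]
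Let $J$ be the largest integer with $1+J2^J\le1/(4\alpha)$. Then $J=(1-o(1))\log_2(1/\alpha)$. Define a rooted tree $T$ with depths $1,\dots,2^J$ as follows. For $0\le i<J$, each node of depth $2^i$ has $2^{J-i}$ children. Every other node of depth less than $2^J$ has one child. The tree has $2^{J(J+1)/2}$ leaves.

Let $v$ be a leaf and $2^i<k\le2^{i+1}$, where $0\le i<J$. The nodes of depth $k$ in $Z(v)$ are the descendants of the ancestor of $v$ at depth $\lceil k/2\rceil$. The only branching between these two depths occurs at depth $2^i$, so there are $2^{J-i}$ of them. Thus $|Z(v)|=1+J2^J\le1/(4\alpha)$. The same upper bound holds for every node, since $Z(w)\subseteq Z(v)$ whenever $w$ is an ancestor of $v$.

Join a new \emph{center} to the roots of $\Delta$ copies of $T$. The resulting tree has maximum degree $\Delta$. Take $m=\lceil n/(1+\Delta|T|)\rceil$ copies of it, and repeatedly delete leaves other than the center from the last copy until $n$ nodes remain.

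All centers are black seeds w.p.\ $(\alpha q)^m$. Condition on this event. If $Z(v)$ is seedless, then the center is the unique seed nearest to $v$, and $v$ is black by round $2^J\le1/\alpha$. This happens w.p.\ at least $3/4$ for each non-center $v$. By Markov's inequality, at least half of all nodes are black w.p.\ at least $1/2$.

For $n\ge\Delta|T|$ we have $m\le2n/(\Delta|T|)$, so the attacker wins w.p.\ at least
\[
\tfrac12(\alpha q)^m\ge\exp\left(-\frac{3\log(1/(\alpha q))}{2^{J(J+1)/2}}\cdot\frac n\Delta\right).
\]
The coefficient of $n/\Delta$ is $\alpha^{(1/2-o(1))\log_2(1/\alpha)}$, as required.
\end{proof}

\end{document}
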